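# A Noise Threshold for Function Approximation by Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized quantum circuits (PQCs) are intended for devices on which every operation is noisy and no fresh qubits arrive during the computation. Their approximation rates on Hölder classes, however, were proved for ideal circuits. We show that in dimension $d\ge3$ these rates survive a constant level of noise. Under any fixed local noise below an absolute threshold, every $\beta$-Hölder function $f:[0,1]^d\to[-\frac12,\frac12]$ is uniformly $\varepsilon$-approximated by a PQC with $O(\varepsilon^{-d/\beta})$ qubits, gates and parameters and depth $O(\log(1/\varepsilon))$. The threshold is independent of $d$, $\beta$ and $\varepsilon$, and the resources are optimal up to logarithmic factors under depolarizing noise. The circuit measures one qubit and uses no resets, intermediate measurements or output rescaling. It requires all-to-all connectivity, and its angles depend on the noise as well as on $f$. For $d\le2$ we obtain size $O(\varepsilon^{-(2+\eta)/\beta})$ below a threshold depending on $\eta>0$, and we show that depolarizing noise forces the exponent $2/\beta$. Above depolarizing rate $1/2$, the error cannot tend to zero at any size.

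## 1 Introduction

Quantum machine learning asks what quantum devices can contribute to learning from data. Its most widely studied models are *parameterized quantum circuits* (PQCs), largely because they are expected to run on noisy hardware without full error correction [2]. In supervised learning a PQC represents a function of classical data, so a basic question is how large the circuit must be to approximate a given target.

For ideal circuits much is known. Universal approximation holds for several architectures [3–5], and explicit circuits implement multivariate Fourier series [6, 7]. Yu et al. [1] gave non-asymptotic error bounds for Hölder functions without trainable classical processing. Their circuits reach error $\varepsilon$, outside a small exceptional region, with about $\varepsilon^{-d/\beta}$ gates. Zhao et al. [8] proved lower bounds for Lipschitz targets.

These constructions do not account for noise. Under depolarizing noise of rate $p$ and without fresh qubits, the output of a circuit of width $W$ and depth $D$ has magnitude at most $\sqrt{2W(1-p)^D}$ [9]. It therefore tends to zero for circuits of logarithmic width and polynomial depth, such as those of [1]. General-purpose protection in this setting costs a factor exponential in the depth [9], which changes the approximation exponent even at logarithmic depth. Recent error bounds for noisy PQCs contain a hardware fidelity factor, whose effect is removed by rescaling the output [10]. This leaves open whether a noisy PQC, on its own, can attain the ideal rate.

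In this paper we show that it can when $d\ge3$, provided that the noise is local, fixed and below an absolute threshold, and that any two qubits can interact. The construction rests on three ideas:

1. Trainable angles can absorb weak noise *exactly*, if each block of the circuit is asked to implement a channel that is itself slightly noisy.
2. Composing such blocks produces $\frac14\cos(k\theta+\varphi)$ exactly, with no loss of amplitude as $k$ grows.
3. A coefficient table can be read by a tree that uses the coarse digits of the input first. Almost all gates then act at the start, while the qubits are still nearly pure. The tree shrinks fast enough to pay for precision, error correction and cooling at later times.

We also prove lower bounds. For targets bounded by $1/2$ and weak depolarizing noise, the number of gates needed is as follows, up to constants.

| Dimension | Upper bound | Lower bound | Threshold |
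|---|---|---|---|
| $d\ge3$ | $\varepsilon^{-d/\beta}$ | $\varepsilon^{-d/\beta}/\log(1/\varepsilon)$, even without noise | absolute |
| $d=1,2$ | $\varepsilon^{-(2+\eta)/\beta}$ | $\varepsilon^{-2/\beta}/\log(1/\varepsilon)$ | depends on $\eta$ |

For $d=1$ an ideal circuit needs only $O(\varepsilon^{-1/\beta})$ gates, by [4] and Jackson's theorem. Weak noise thus at least doubles the exponent in dimension one and leaves it unchanged from dimension three on.

## 2 Preliminaries

**Data re-uploading PQCs.** A PQC of *width* $W$ and *depth* $D$ starts in $|0\rangle^{\otimes W}$ and applies $D$ layers. Each layer partitions the qubits into *locations*. A location is an idle qubit, a CNOT on any pair of qubits, a rotation $R_Y$ or $R_Z$ with its own trainable angle, or the encoding gate of [1],
$$S(x_i)=e^{\mathrm i\arccos(x_i)X}=e^{\mathrm i\theta_iX/2},\qquad \theta_i:=2\arccos x_i\in[0,\pi].$$
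The *size* is the number of non-idle locations. The *layout* is the circuit with its angles left unspecified.

**Noise.** A *noise model* assigns a quantum channel to every location, including the idle ones. The channel acts on the qubits of that location immediately after it, and depends neither on $x$ nor on the angles. The model has *strength* at most $\nu$ if each channel is within $\nu$ of the identity in diamond norm. This covers dephasing, damping and coherent errors, which may differ between locations.

*Depolarizing noise of rate $p$* replaces each qubit by $I/2$ with probability $p$ after each layer. Its strength is at most $3p$.

The *output* $f_U(x)$ of a noisy PQC $U$ is the expectation of $Z$ on its first qubit after the last layer.

**Hölder functions.** Let $\beta>0$ and $s=\lceil\beta\rceil-1$. The $\beta$-Hölder norm of a function is the least number bounding its partial derivatives of order at most $s$ and the $(\beta-s)$-Hölder constants of those of order $s$. Fix $B_0\ge1$. Let $\mathcal F$ be the class of functions on $[0,1]^d$ with norm at most $B_0$ and $|f|\le\frac12$. Some bound below one is needed, since depolarizing noise forces $|f_U|\le1-p$.

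## 3 Expressivity of noisy PQCs for multivariate functions

### 3.1 Exact implementation of stochastic networks

We first introduce a classical model that noisy PQCs can reproduce without error. Fix an integer $m$ and $\kappa\in(0,\frac14]$, and put $\lambda=1-2\kappa$. A *stochastic network* is a circuit on $\pm1$ bits whose nodes lie in layers $t=1,2,\dots$ and use independent randomness. There are two kinds of node:

- A *source* has no input and emits one bit of mean $\frac14\cos(\theta_i+\varphi)$, for a chosen coordinate $i$ and phase $\varphi$.
- A *gate* has at most $m$ inputs and at most $m$ outputs. It applies any randomized map and then flips each output independently with probability $\kappa$.

In particular, a gate with one output can have any conditional mean with values in $[-\lambda,\lambda]$. A bit produced in layer $t$ is used at most once, in layer $t+1$. Nodes without inputs may lie in any layer. The *mean* of the network is the expectation of a designated bit of its last layer. Its *graph* consists of the nodes, layers, wires and source coordinates.

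Pure qubits become more expensive as time passes. We therefore define the *$\gamma$-cost* of a network as
$$\sum_{v}2^{\gamma\,t(v)},$$
where $t(v)$ is the layer of the node $v$.

**Proposition 1.** *For all $m,\kappa$ and $\gamma>0$ there are $\nu_0>0$ and $C$ with the following property. Every stochastic network with $T$ layers and $\gamma$-cost $G$ has a PQC layout, determined by its graph, of depth at most $CT$ and of width and size at most $CG$. For every noise model of strength at most $\nu_0$, some choice of angles makes $f_U$ equal to the mean of the network for all $x$.*

The proof is in Appendix B.

### 3.2 Implementing trigonometric monomials

Applying $k$ encoding gates in sequence produces frequency $k$, but noise damps it exponentially in $k$. Instead we store a phase in the means of many independent bits and multiply it by a constant in each layer.

**Proposition 2.** *Let $\omega>2$, and let $m$ be large enough in terms of $\omega$. For every integer $k\ge1$, coordinate $i$ and phase $\varphi$, some stochastic network has mean exactly $\frac14\cos(k\theta_i+\varphi)$. It has $O(k^\omega)$ nodes and at most $2+\log_3k$ layers.*

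The proof is in Appendix C.

### 3.3 Noisy PQC approximation for Hölder functions

As in [1], we localize the input, retrieve local coefficients and sum a local expansion. Each step has to be redesigned for noise.

**Localization.** Let $n$ be a power of two and let $c\in\mathbb R^d$. For $a\in\mathbb Z_n^d$ define the disjoint cells
$$Q_a=\Big\{\theta:\ \big|\theta_i-c_i-\tfrac{2\pi a_i}{n}\big|\le\tfrac{\pi}{2n}\pmod{2\pi}\ \text{ for all } i\Big\}.$$
Given a table $\tau:\mathbb Z_n^d\to\{\pm1\}$, we want to return $\tau(a)$ when $\theta\in Q_a$. Computing $a$ and broadcasting it would require about $n^d$ nodes at depth $\log n^d$, and hence a polynomial overhead.

We use a selection tree in which each vertex tests one digit of $a$ from its own uploads. At height $t$ there are $n^d2^{-t}$ vertices, and each needs frequency at most $2^{t/d}$. By Proposition 2 this level costs roughly $n^d2^{-t(1-\omega/d)}$. For $d\ge3$ these costs decrease geometrically, which leaves room for error correction.

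**Proposition 3.** *Let $\omega>2$ and $\zeta>0$. If $\kappa$ is small enough and then $m$ is large enough, there are $\mu\ge\frac12$ and $C$ with the following property. Let $0<\delta\le\frac12$ and let $T\ge C_0(d\log n+\log\frac1\delta)$ be an integer, where $C_0$ is absolute. Some network with output in layer $T$ has mean within $\delta$ of $\mu\tau(a)$ on $Q_a$, for every $a$. Its graph is independent of $\tau$, and for $0<\gamma\le1$ its $\gamma$-cost is at most*
$$C\,n^d\log\tfrac1\delta\sum_{t=0}^{d\log n}(t+1)\,2^{-t(1-\omega/d-3\gamma)}\;+\;C\,\delta^{-\zeta}\,T^2\,2^{\gamma T}.\tag{1}$$

**Implementing the coefficients.** We expand the target in compactly supported wavelets and store the binary digits of the coefficients in such tables. The finest scale has most of the coefficients, but they have size $O(\varepsilon)$, so a constant $\delta$ suffices there. Coarser scales need a smaller $\delta$ and have geometrically fewer coefficients.

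**Implementing the series.** We build the wavelet profiles from Proposition 2 and add the terms in a tree, with the largest terms nearest the output. For very smooth targets, a direct trigonometric expansion replaces the tables. Together these steps give our main result.

**Theorem 1 (Threshold theorem).** *For every $\eta\in(0,1)$ there is $\nu_0(\eta)>0$ with the following property. For all $d\ge1$, $\beta>0$, $B_0\ge1$ and $\varepsilon\in(0,\frac12)$, there is a PQC layout of depth $O(\log(1/\varepsilon))$ whose width, size and number of parameters are*
$$O\big(\varepsilon^{-\max\{d,\,2+\eta\}/\beta}\big).$$
*For every noise model of strength at most $\nu_0(\eta)$ and every $f\in\mathcal F$, some choice of its angles gives*
$$|f(x)-f_U(x)|\le\varepsilon\qquad\text{for all }x\in[0,1]^d .$$
*The implied constants depend only on $d,\beta,B_0,\eta$. In particular, for $d\ge3$ the size is $O(\varepsilon^{-d/\beta})$ below the absolute threshold $\nu_0(\frac12)$.*

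The proof is in Appendix D. The threshold does not depend on $B_0$, so density of smooth functions gives a universal approximation theorem: below $\nu_0(\frac12)$, noisy PQCs approximate every continuous $f:[0,1]^d\to[-\frac12,\frac12]$ arbitrarily well, in every dimension.

### 3.4 Lower bounds

**Theorem 2.** *Fix a layout and a noise model. Suppose that every $f\in\mathcal F$ is uniformly $\varepsilon$-approximated by some choice of angles. There is $c>0$, depending only on $d,\beta,B_0$ and, where it appears, $p$, such that the following hold when $\varepsilon<c$.*

1. *For any noise model, including no noise, the number of parameters is at least $c\,\varepsilon^{-d/\beta}/\log(1/\varepsilon)$ and the depth is at least $c\log(1/\varepsilon)$.*
2. *For depolarizing noise of rate $p\in(0,1)$, the size is at least $c\,\varepsilon^{-\max\{d,2\}/\beta}/\log(1/\varepsilon)$ and the width is at least $c\,\varepsilon^{-\max\{d,2\}/\beta}/\log^2(1/\varepsilon)$.*
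3. *For depolarizing noise of rate $p>\frac12$, no such layout exists.*

The proof is in Appendix E.

## 4 Discussion

For $d\ge3$, Theorems 1 and 2 determine the width, size and parameter count under weak depolarizing noise up to logarithmic factors, and the depth up to a constant. The output is not rescaled, so $O(\varepsilon^{-2})$ shots estimate it to accuracy $\varepsilon$, as in the ideal case.

The results also bear on the question, raised in [1], of where the expressive power of a PQC comes from. Our circuits implement classical stochastic networks. For $d\ge3$, therefore, even perfect coherence saves at most a logarithmic factor on Hölder classes. For $d=1$ it gives a nearly quadratic saving, which any fixed depolarizing rate removes.

Two of our assumptions are necessary:

- The angles must depend on the noise, because depolarizing the output qubit rescales $f_U$.
- Some long-range connectivity is needed. On a lattice of fixed dimension, depolarizing noise forces the width to be exponential in a power of $1/\varepsilon$ (Appendix E).

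Several questions remain. Our threshold is very small and has not been optimized. The angles come from a fixed-point theorem, and we do not show that a training algorithm finds them. The logarithmic gaps, and the loss $\eta$ for $d\le2$, are also open.

# Supplementary Material

## A Preliminaries

### A.1 Notation and standard results

Logarithms are to base two. The letters $C$ and $c$ denote positive constants that may change between lines and never depend on $\varepsilon$, on the target or on the particular noise model in Theorem 1. "Periodic" means $2\pi$-periodic in each variable. We use the following known results.

**(S1) Extension [18].** A function of $\beta$-Hölder norm at most one on $[0,\pi]^d$ has a periodic extension of norm at most $C$.

**(S2) Jackson's theorem [19].** A periodic function of norm at most one is uniformly within $C(k+1)^{-\beta}$ of a trigonometric polynomial of degree at most $k$ in each variable.

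**(S3) Wavelets [20].** For every integer $S>\beta$ there are compactly supported $\phi^0,\phi^1\in C^S(\mathbb R)$ with the following property. For each $j_0\ge0$, every periodic $F$ of norm at most one has a uniformly convergent expansion
$$F(\theta)=\sum_{j\ge j_0}\ \sum_{e\in\{0,1\}^d}\ \sum_{k\in\mathbb Z^d}c_{j,e,k}\prod_{i=1}^d\phi^{e_i}\Big(\frac{2^j\theta_i}{2\pi}-k_i\Big).$$
Here $|c_{j,e,k}|\le C2^{-j\beta}$, and $c_{j,e,k}$ depends on $k$ only modulo $2^j$.

**(S4) Expanders [21].** Let $\Delta=576$. For every $R$ there is a $\Delta$-regular bipartite multigraph with $R$ vertices on each side whose normalized biadjacency matrix has norm at most $1/12$ on vectors of sum zero.

**(S5) Metric entropy [22].** For small $\varepsilon$, the class $\mathcal F$ contains $2^{c\varepsilon^{-d/\beta}}$ functions at pairwise uniform distance greater than $4\varepsilon$.

**(S6) Entropy growth [9].** Depolarizing all $W$ qubits at rate $p$ multiplies the relative entropy to the maximally mixed state by at most $1-p$.

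### A.2 Related work on noisy computation

Several of our tools come from earlier work.

- Cooling qubits by majority votes, at a cost exponential in time, is due to Aharonov, Ben-Or, Impagliazzo and Nisan [9].
- Restoring a repetition code goes back to von Neumann [11], and its expander form to Pippenger [12]. Pippenger also proved constant redundancy for almost all Boolean functions. In his model the inputs are digital and late gates cost no more than early ones.
- Reading a phase digit by digit is Kitaev's idea [13].
- Bernstein polynomials of independent bits are the basis of stochastic logic [14].
- Our lower bounds adapt the classical simulation method of noisy metrology [15] and percolation arguments [16]. The rate $1/2$ is Razborov's bound for computation with two-qubit gates [17]. Part 1 of Theorem 2 is a standard capacity argument, comparable to [8].

The new ingredients are the exact calibration in Proposition 1, the exact frequency multiplication in Proposition 2, and the schedule in Proposition 3 that makes the total overhead constant.

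## B Implementing stochastic networks using noisy PQCs

Call a qubit *$\xi$-clean* if its state $\sigma$ satisfies $\langle1|\sigma|1\rangle\le\xi$ and it is independent of $x$ and of all other qubits still in use. Then $\|\sigma-|0\rangle\langle0|\|_1\le2\sqrt\xi$.

**Lemma S1 (Calibration).** *Fix $a,b\le m$. There are $\xi,\nu_1>0$ and a layout with $a$ input qubits, $b$ output qubits and some ancillas, with the following property. Suppose that the ancillas are $\xi$-clean and the noise has strength at most $\nu_1$. Then every channel $\Psi$ from $a$ to $b$ qubits whose unnormalized Choi matrix is at least $\kappa^mI$ is implemented exactly by some choice of angles. The same holds, with a smaller $\nu_1$, after padding by any fixed number of idle layers.*

*Proof.* The channels in question form a compact subset $\mathcal K$ of the relative interior of the convex set of all channels. Hence there are channels $\Phi_1,\dots,\Phi_L$ and a radius $r>0$ such that the closed $r$-neighborhood $\mathcal K_r$ of $\mathcal K$ lies in the relative interior of their convex hull. The neighborhood is taken in diamond norm, within the affine hull of all channels.

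Write each $\Phi\in\mathcal K_r$ as $\sum_l\pi_l\Phi_l$, using the probability vector $\pi$ of maximal entropy. This vector is strictly positive and continuous in $\Phi$.

The layout first prepares $\sum_l\sqrt{\pi_l}\,|l\rangle$ by the usual tree of controlled $R_Y$ rotations, whose angles are continuous in $\pi$. It then applies a unitary dilation of $\Phi_l$ controlled on $l$. This second part is a fixed unitary, so it decomposes exactly into CNOT, $R_Y$ and $R_Z$ gates, up to a global phase. All qubits except the outputs are then left idle. Without noise and with pure ancillas, the circuit implements $\Phi$.

Let $\widetilde\Phi$ be the channel obtained with the same angles from the actual ancillas and noise. The map $\Phi\mapsto\widetilde\Phi$ is continuous. With $w$ ancillas and $w'$ locations,
$$\|\widetilde\Phi-\Phi\|_\diamond\le2w\sqrt\xi+w'\nu_1\le r$$
for small $\xi$ and $\nu_1$. Thus $\Phi\mapsto\Psi+\Phi-\widetilde\Phi$ maps the closed $r$-ball around $\Psi$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\widetilde\Phi=\Psi$. ∎

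**Lemma S2 (Cooling, after [9]).** *Let $\xi\le\frac16$, let $u_0$ be a sufficiently large integer, and let the noise have strength $\nu\le\xi/(6u_0)$. A $\xi$-clean qubit can be delivered at any time $u$ using $O(3^{u/u_0})$ qubits and gates.*

*Proof.* Majority is a balanced function of three bits, so it is the first output bit of a permutation. This permutation has a fixed circuit, which we pad to depth $u_0$. On three $\xi$-clean qubits, the noisy circuit gives an output with excited population at most $3\xi^2+3u_0\nu\le\xi$. Let $3^{\lfloor u/u_0\rfloor}$ initial qubits idle for $u\bmod u_0$ layers, after which they are $\xi$-clean. Then apply a ternary tree of these circuits. ∎

*Proof of Proposition 1.* Give every node its own copy of a layout from Lemma S1. For a source, precede it by one encoding gate. Pad all these blocks to a common depth $D_0$, and start the blocks of layer $t$ at time $(t-1)D_0$. Supply their ancillas by Lemma S2, with $u_0$ so large that $3^{D_0/u_0}\le2^\gamma$. A node in layer $t$ then uses $O(2^{\gamma t})$ qubits and gates.

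A gate with transition probabilities $P(y|z)$ corresponds to the channel that measures $z$ and prepares $y$. Its Choi matrix is diagonal with entries $P(y|z)\ge\kappa^m$, so Lemma S1 implements it exactly.

For a source, apply $S(x_i)$ to a $\xi$-clean qubit. After the noise, its state is
$$\rho(\theta_i)=A_0+A_1\cos\theta_i+A_2\sin\theta_i,$$
where $(A_0,A_1,A_2)$ is within $O(\sqrt\xi+\nu)$ of $(I,Z,Y)/2$. The identity $\operatorname{tr}(O\rho(\theta))=\frac14\cos(\theta+\varphi)$ is a system of three linear equations for $O$ in the real span of $I,Z,Y$. In the ideal case the system is invertible and its solution has norm $\frac14$. For small $\xi$ and $\nu$ it therefore has a solution with $\|O\|\le\frac12$. The channel that measures $(I\pm O)/2$ and records the outcome has Choi matrix at least $I/4$. Implementing it by Lemma S1 gives the source exactly.

Different blocks occupy disjoint locations, and discarded qubits never interact again. The noisy circuit is therefore the exact composition of these channels. All smallness conditions depend only on $m,\kappa,\gamma$. ∎

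## C Implementing trigonometric monomials and sums

For $y\in[-1,1]$, let $\bar z$ be the average of $M$ independent $\pm1$ bits of mean $y$, and put $(B_Mq)(y)=\mathbb E\,q(\bar z)$. This Bernstein operator preserves the space of polynomials of degree at most $E$.

**Lemma S3.** *If $M\ge16E^2$, then $B_M$ is invertible on that space and $\|B_M^{-1}\|\le8/7$ in the uniform norm on $[-1,1]$.*

*Proof.* Bernstein's inequality for $q(\cos t)$ and Markov's inequality give $|(1-u^2)q''(u)|\le2E^2\|q\|$. For $z\in[-1,1]$, the function $u\mapsto(z-u)/(1-u^2)$ is decreasing on $(-1,1)$. Hence
$$\frac{|z-u|}{1-u^2}\le\frac{|z-y|}{1-y^2}$$
for $u$ between $y$ and $z$. Taylor's formula now gives, for $|y|<1$,
$$|q(z)-q(y)-q'(y)(z-y)|\le2E^2\|q\|\,\frac{(z-y)^2}{1-y^2}.$$
The variable $\bar z$ has mean $y$ and variance $(1-y^2)/M$. Thus $\|B_M-I\|\le2E^2/M\le\frac18$, and the Neumann series finishes the proof. ∎

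*Proof of Proposition 2.* Consider the polynomial of degree $33$
$$P(u,v)=4(u+\mathrm iv)\Big(\frac{33/16-u^2-v^2}{2}\Big)^{16}.$$
Its modulus depends only on $\varrho=\sqrt{u^2+v^2}$. On $0\le\varrho\le\sqrt2$ the modulus is largest at $\varrho=\frac14$, where it equals one. So $|P|\le1$ on $[-1,1]^2$, and $P(\frac14\cos\psi,\frac14\sin\psi)=e^{\mathrm i\psi}$.

Choose an integer $b\ge3$ so large that $M=16(33b)^2$ satisfies $2M\le b^\omega$, and assume $m\ge4M$. Write $k=bk'+l$ with $0\le l<b$, and set
$$Q(u,v,u',v')=\tfrac14\operatorname{Re}\big(e^{\mathrm i\varphi}P(u,v)^bP(u',v')^l\big).$$
Then $|Q|\le\frac14$ on $[-1,1]^4$, and $Q$ has degree at most $33b$ in each variable. Moreover,
$$Q\big(\tfrac14\cos k'\theta_i,\ \tfrac14\sin k'\theta_i,\ \tfrac14\cos\theta_i,\ \tfrac14\sin\theta_i\big)=\tfrac14\cos(k\theta_i+\varphi).$$
Applying $B_M^{-1}$ in each variable gives a polynomial $\widetilde Q$ with $|\widetilde Q|\le(8/7)^4/4<\frac12\le\lambda$.

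Take one gate with four groups of $M$ inputs, whose conditional mean is $\widetilde Q$ evaluated at the four group averages. Feed the first two groups from independent networks for frequency $k'$, and the last two from sources. Frequency zero needs only a gate without inputs. The resulting mean is exactly the required one.

The number of nodes satisfies $N(k)\le2M\,N(\lfloor k/b\rfloor)+2M+1$, so $N(k)=O(k^\omega)$. The number of layers is one plus the number of base-$b$ digits of $k$. ∎

**Lemma S4 (Summation).** *Let $\lambda\ge\frac34$. Given bits with means $y_1,\dots,y_L$ and weights $|w_l|\le l^{-3}/2$, there are $L$ gates that produce a bit of mean $\sum_lw_ly_l$ in layer $T$. The $l$-th bit must be produced in layer $T-\lfloor\log l\rfloor-1$.*

*Proof.* Gate $l$ receives the $l$-th bit $z$ and the outputs $z',z''$ of gates $2l$ and $2l+1$, when these exist. Give it the conditional mean
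$$8^{\lfloor\log l\rfloor}w_lz+\frac{z'+z''}{8},$$
which has modulus at most $\frac34$. Gate $1$ then has the required mean. ∎

## D Approximating smooth functions via noisy PQCs

### D.1 Localization

This subsection proves Proposition 3. Choose $\alpha\le\frac1{16}$ with $\log3/\log\frac1{6\alpha}\le\zeta$. Take $\kappa\le\frac1{200}$ so small that $q_0=(\Delta+1)\kappa$ satisfies $4eq_0/\alpha\le\alpha e^{-4/\alpha}$.

Consider $R$ independent events, each of probability at most $q_0$. A union bound over subsets gives
$$\Pr[\text{more than }\alpha R/4\text{ of them occur}]\le(4eq_0/\alpha)^{\lfloor\alpha R/4\rfloor+1}\le\alpha e^{-R}.\tag{2}$$

A *block* consists of $R$ bits, where $R$ is a power of two. It *carries* $z$ if at most $\alpha R$ of its bits differ from $z$.

**Lemma S5 (Restoration, after [11, 12]).** *There is a network with two layers and $O(R)$ gates with the following property. Given any block with at most $2\alpha R$ bits different from $z$, it produces $R$ bits of which at most $\alpha R/2$ differ from $z$, except with probability $\alpha e^{-R}$.*

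*Proof.* The first layer copies each bit along the edges of the graph in (S4). The second takes the majority at each output vertex.

Let $V$ be the set of wrong inputs and let $A$ be the normalized biadjacency matrix. Then $\|A1_V-(|V|/R)\mathbf 1\|_2^2\le|V|/144$, and $|V|/R\le\frac14$. Hence at most $|V|/9\le\alpha R/4$ outputs have half or more of their neighbors in $V$.

Any other output is correct unless it, or one of its $\Delta$ incoming copies, is flipped. These events are independent between outputs and have probability at most $q_0$. Apply (2). ∎

Up to three restorations can share one input block. We can therefore keep a block, double its length, or make three copies of it. We can also halve its length by discarding half of the restored bits. When the restorations succeed, each resulting block carries $z$.

*Proof of Proposition 3.* Let $R_t$ be the least power of two with $R_t\ge t+3\log\frac1\delta+3$. Then $R_{t+1}/R_t\in\{1,2\}$.

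**Step 1: the tree.** The leaves are indexed by $a\in\mathbb Z_n^d$. Leaf $a$ consists of $R_0$ gates without inputs, each emitting $\tau(a)$ up to its flip.

Write a level $1\le t\le d\log n$ as $t=vd+i$ with $1\le i\le d$. This level reduces the $i$-th coordinate of the label from a residue modulo $n/2^v$ to a residue $r$ modulo $n/2^{v+1}$. The two children of a vertex have $i$-th coordinates $r$ and $r+n/2^{v+1}$, and they agree with it in the other coordinates. Level $t$ has $n^d2^{-t}$ vertices.

Suppose that $\theta\in Q_a$ and that the vertex is an ancestor of leaf $a$. Modulo $2\pi$,
$$2^v\Big(\theta_i-c_i-\frac{2\pi r}{n}\Big)=\pi\,\frac{a_i-r}{n/2^{v+1}}+\psi,\qquad|\psi|\le\frac\pi4 .$$
The quotient on the right is an integer, and it is even exactly when $a$ lies below the first child. The cosine of the left side thus has modulus at least $1/\sqrt2$, and its sign identifies the correct child.

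Proposition 2 gives a bit whose mean is a quarter of this cosine. One majority gate on a constant number of independent copies gives a *control bit* that is wrong with probability at most $2\kappa\le q_0$. A control bit uses $O(2^{\omega t/d})$ nodes and at most $t+2$ layers.

Each vertex generates $R_{t-1}$ independent control bits and uses them to select, position by position, between its children's blocks. It then restores the result to length $R_t$.

Suppose that the correct child carries $\tau(a)$. Apply (2) to the wrong controls and to the flips of the selection gates. Unless one of these two bounds fails, at most $2\alpha R_{t-1}$ selected bits are wrong, whatever the other child contains. The vertex therefore carries $\tau(a)$ except with probability $4\alpha e^{-R_{t-1}}$.

Put the leaves in layer $3$, and level $t$ in layers $3t+1,3t+2,3t+3$. The control networks for that level end in layer $3t$, and they fit because $3t\ge t+2$. Since $R_t\le C(t+1)\log\frac1\delta$, the cost of the tree is at most the first term of (1).

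**Step 2: waiting.** Continue above the root with any number of levels that only restore the block, still using the lengths $R_t$. Only the path from leaf $a$ matters. The probability of a failure up to this point is at most
$$\alpha e^{-R_0}+\sum_{t\ge0}4\alpha e^{-R_t}\le\frac{\alpha\delta}2 .$$

**Step 3: readout.** We need one bit whose mean is almost independent of the errors left in the block. Let $h=\lceil\log\frac1\delta/\log\frac1{6\alpha}\rceil$. Then $h\le\log\frac1\delta+1$, and $3^h$ is at most both $3\delta^{-\zeta}$ and $3\delta^{-2}$.

In $h$ rounds of tripling, make $3^h$ copies of the block at its current length $R$. This uses at most $\frac92\delta^{-2}$ restorations, each failing with probability at most $\alpha e^{-3}\delta^3$. Including the earlier steps, all copies carry $\tau(a)$ except with probability $\alpha\delta$.

Condition on any contents of the copies for which they all carry $\tau(a)$. Halve each copy repeatedly until one bit remains. The resulting $3^h$ bits are independent, and each is wrong with probability at most $\sum_{l\ge1}\alpha e^{-2^l}\le\alpha$.

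Feed these bits into a ternary majority tree of height $h$. The error probability of a majority gate is increasing in those of its independent inputs. When these all equal $y$, it is
$$g_0(y)=\kappa+\lambda(3y^2-2y^3).$$
The map $g_0$ sends $[0,\alpha]$ into itself with Lipschitz constant at most $6\alpha$. Let $y_*$ be its fixed point there, and put $\mu=1-2y_*\ge\frac12$.

The final error probability lies between $g_0^{\circ h}(0)$ and $g_0^{\circ h}(\alpha)$, so it is within $\alpha(6\alpha)^h\le\alpha\delta$ of $y_*$. After removing the conditioning, the mean is within $4\alpha\delta\le\delta$ of $\mu\tau(a)$.

**Step 4: timing and cost.** With no waiting, the output appears in layer
$$3d\log n+3+3h+2\log R_{d\log n}\le C_0\big(d\log n+\log\tfrac1\delta\big)$$
for an absolute constant $C_0$. Each waiting level adds two or four layers. By waiting, and by delaying the whole network at most three layers, we can reach any prescribed $T$ above this bound.

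Steps 2 and 3 use blocks of length $O(T)$, and hence $O(T^2+\delta^{-\zeta}T)$ nodes. Each lies in a layer at most $T$, which gives the second term of (1). Only the leaf probabilities depend on $\tau$. ∎

### D.2 Reduction to targets of small norm

We now prove Theorem 1. Put $\omega=2+\eta/2$ and $d_*=\max\{d,2+\eta\}$. Checking $d\le2$ and $d\ge3$ separately gives
$$\omega+\eta d/8<d_* .\tag{3}$$
Let $C_1\ge3$ be the absolute constant that appears in Section D.3. Choose $\zeta,\gamma>0$ with
$$5\zeta+C_1\gamma\le\eta/8 .$$
Then
$$1-\omega/d-3\gamma\ge\tfrac1{24}\qquad\text{for }d\ge3.\tag{4}$$
Choose $\kappa$ and $m$ as in Propositions 2 and 3, and then $\nu_0$ as in Proposition 1. All these choices depend only on $\eta$.

By Proposition 1, it suffices to approximate $f$ by a network with $O(\log\frac1\varepsilon)$ layers, $\gamma$-cost $O(\varepsilon^{-d_*/\beta})$ and a graph independent of $f$. We first show that it is enough to do this for periodic targets $F(\theta)$ of Hölder norm at most $c_*$, for any fixed $c_*>0$.

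A majority gate on three independent bits of mean $y$ has mean $g(y)=\lambda(3y-y^3)/2$, where $\lambda\ge0.99$. For complex $|w|<0.6$, the map $y\mapsto2w/(3\lambda)+y^3/3$ is a contraction of the disk $|y|\le0.5$. So $g$ has a holomorphic inverse branch from the disk of radius $0.6$ into the disk of radius $0.5$. This branch fixes zero and is real on the real axis.

By Schwarz's lemma, its iterates $g^{-h}$ tend to zero uniformly. By Cauchy's estimates, so do all their derivatives on $[-\frac12,\frac12]$. Hence, for a large constant $h$, the function
$$g^{-h}\big(f(\cos\tfrac{\theta_1}2,\dots,\cos\tfrac{\theta_d}2)\big)$$
has arbitrarily small norm on $[0,\pi]^d$, uniformly over $f\in\mathcal F$. By (S1) it has a periodic extension $F$ of norm at most $c_*$.

Take $3^h$ independent copies of a network that approximates $F$ within $(2/3)^h\varepsilon$, and add a majority tree of height $h$. Since $|g'|\le\frac32$ on $[-1,1]$, the result approximates $f$ within $\varepsilon$. The cost grows by a constant factor.

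### D.3 Implementing the wavelet series when $\beta\le4d$

**The expansion.** Apply (S3) with $S>\max\{\beta,3,1+4/\zeta\}$. Let $q$ be a power of two such that $\phi^0$ and $\phi^1$ are supported in $[-q/4,q/4]$, and take $j_0=\log q$. At scale $j$, put $n=2^j/q$ and write $k=qa+r$ with $r\in\{0,\dots,q-1\}^d$.

For fixed $(j,e,r)$, the wavelet indexed by $a$ is supported in the cell $Q_a$ with offset $c=2\pi r/2^j$. The sum of these wavelets over $a$ is
$$\Psi_{j,e,r}(\theta)=\prod_{i=1}^d\Psi^{e_i}\big(n(\theta_i-c_i)\big),\qquad \Psi^{b}(\psi)=\sum_{u\in\mathbb Z}\phi^{b}\Big(q\Big(\frac{\psi}{2\pi}-u\Big)\Big).$$
It vanishes outside the cells. Expand the coefficients in signed binary digits:
$$c_{j,e,qa+r}=Cc_*2^{-j\beta}\sum_{\ell\ge1}2^{-\ell}\tau_{j,e,r,\ell}(a),\qquad\tau_{j,e,r,\ell}(a)\in\{\pm1\}.$$
Let $a(\theta)$ be the index of the cell containing $\theta$. Then
$$F(\theta)=Cc_*\sum_{j,e,r,\ell}2^{-j\beta-\ell}\,\tau_{j,e,r,\ell}(a(\theta))\,\Psi_{j,e,r}(\theta),\tag{5}$$
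where a term is zero if $\theta$ lies in none of its cells.

Keep the terms with $j\le J$ and $\ell\le\ell_j:=\lceil(\beta+1)(J-j)\rceil+1$, and put $\delta_j=2^{-\ell_j}$. There are $O(J^2)$ such terms. The assumption $\beta\le4d$ gives $\ell_j\le5dJ+2$.

**One term.** The periodic functions $\Psi^0$ and $\Psi^1$ are $C^S$, so their $l$-th harmonics have amplitude $O((l+1)^{-S})$. Keeping the first $L=\lceil\delta_j^{-1/(S-1)}\rceil$ harmonics causes an error $O(\delta_j)$.

Proposition 2 and Lemma S4 then give a bit with mean
$$c_1\Psi^{e_i}\big(n(\theta_i-c_i)\big)+O(\delta_j),$$
where $c_1>0$ is a constant. This network has $O(L(Ln)^\omega)=O(\delta_j^{-\zeta}n^\omega)$ nodes and at most $j+\ell_j+C$ layers.

Take such a bit for each coordinate, together with the output of Proposition 3 for the table $\tau_{j,e,r,\ell}$ and accuracy $\delta_j$. These $d+1$ bits are independent. Multiply them in a chain of $d$ gates with conditional mean $\lambda zz'$. The product has mean
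$$c_2\,\tau_{j,e,r,\ell}(a(\theta))\,\Psi_{j,e,r}(\theta)+O(\delta_j),\qquad c_2=\mu(\lambda c_1)^d .$$
This holds for every $\theta$. Outside the cells the lookup has mean in $[-1,1]$, and the profile bits contribute a factor $O(\delta_j)$.

**The sum.** Order the terms by $j+\ell$, so that each has position at most $C(j+\ell)^2$. The weights $Cc_*2^{-j\beta-\ell}/c_2$ then satisfy the hypothesis of Lemma S4 if $c_*$ is a small enough constant. By (5), the resulting network has error at most
$$C2^{-J\beta}+C\sum_{j\le J}2^{-j\beta}\delta_j\le C2^{-J\beta}.$$

**The cost.** Each lookup can finish in any layer from $C_0(6dJ+2)$ on. The profiles need at most $6dJ+C$ layers, and the products and the sum need at most $2\log J+C$ more. We can therefore place the output in a layer $T\le C_1dJ+C$, with $C_1$ absolute, and schedule each component to finish exactly when it is used.

All parts other than the selection trees have total cost at most
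$$CJ^4\,2^{\omega J}\,2^{5\zeta dJ}\,2^{C_1\gamma dJ}\le CJ^4\,2^{(\omega+\eta d/8)J}=O(2^{d_*J}),$$
by (3).

The selection trees contribute the first term of (1). For $d\ge3$ its sum over $t$ is bounded, by (4), so the trees cost at most
$$C\sum_{j\le J}\ell_j^2\,2^{jd}=O(2^{dJ}).$$
For $d\le2$ the last term of that sum is the largest. The trees then cost at most $CJ^5\,2^{(\omega+3\gamma d)J}=O(2^{d_*J})$, again by (3).

Choosing $2^{-J\beta}$ proportional to $\varepsilon$ proves the theorem when $\beta\le4d$.

### D.4 Implementing the trigonometric series when $\beta>4d$

By (S2) we can write $F=\sum_{j\ge0}F_j$, where $F_j$ has degree at most $(3^j-1)/2$ in each variable and $\|F_j\|_\infty\le Cc_*3^{-j\beta}$. Keep the terms with $j\le J$.

Write each frequency of $F_j$ in balanced ternary. This expresses $F_j$ as a real linear combination of the $3^{jd}$ products
$$\prod_{v<j}\ \prod_{i\le d}\chi_{v,i},\qquad\chi_{v,i}\in\{1,\ \cos3^v\theta_i,\ \sin3^v\theta_i\}.$$
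Each coefficient has modulus at most $\sum_k|\widehat F_j(k)|\le3^{jd}\|F_j\|_\infty$.

Evaluate this combination by a ternary tree with $jd$ levels, one layer per level. A gate at level $t=vd+i$ receives bits $z_0,z_1,z_2$ from its children. It also receives independent bits $u,u'$ of means $\frac14\cos3^v\theta_i$ and $\frac14\sin3^v\theta_i$ from Proposition 2. Give it the conditional mean
$$\frac{z_0}{16}+\frac{z_1u+z_2u'}4 .$$
If the children have means $y_0,y_1,y_2$, this gate has mean $(y_0+y_1\cos3^v\theta_i+y_2\sin3^v\theta_i)/16$.

Give each leaf a mean equal to its coefficient times $2(j+1)^316^{jd}$. These means are at most $Cc_*(j+1)^3(48/81)^{jd}$ in modulus, and hence at most $\frac12$ for small $c_*$. The root then has mean $2(j+1)^3F_j$. Lemma S4, with weights $(j+1)^{-3}/2$, gives exactly $\sum_{j\le J}F_j$. The error is $O(3^{-J\beta})$.

Put the leaves of tree $J$ in layer $2$. The timing in Lemma S4 then puts the leaves of tree $j$ in a layer between $2$ and $3+2d(J-j)$. The networks for $u,u'$ at level $t$ have at most $t+1$ layers, so they fit. The total cost is at most
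$$C\sum_{j\le J}2^{2\gamma d(J-j)}\sum_{t=0}^{jd}3^{\,jd-t+\omega t/d}\,2^{\gamma t}.$$
For $d\ge3$ this is $O(3^{dJ})$, by (4). For $d\le2$ it is at most $CJ^2\,3^{(\omega+2\gamma d)J}=O(3^{d_*J})$, by (3). Choose $3^{-J\beta}$ proportional to $\varepsilon$.

In both cases the network has $O(\log\frac1\varepsilon)$ layers, and its graph does not depend on the target. This completes the proof of Theorem 1. ∎

## E Lower bounds for noisy PQCs

*Proof of Theorem 2, part 1.* Let $P$ be the number of angles in the backward light cone of the output. The output is $2\pi$-periodic and $1$-Lipschitz in each of them. The possible outputs therefore have a uniform $\varepsilon$-net with at most $(CP/\varepsilon)^P$ elements.

Each element of the net is within $2\varepsilon$ of at most one function in (S5), and each such function is within $2\varepsilon$ of some element. Hence $P\log(CP/\varepsilon)\ge c\varepsilon^{-d/\beta}$, which gives the bound on the parameters. The light cone contains at most $2^D$ locations, which gives the bound on the depth. ∎

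The other two parts use one test function. Let $\chi$ be a smooth cutoff supported in $(\pi/4,3\pi/4)$ and equal to one on $[\pi/3,2\pi/3]$. For a small constant $c_3>0$, the function
$$f(x)=c_3K^{-\beta}\chi(\theta_1)\cos K\theta_1$$
lies in $\mathcal F$ for all $K\ge1$. Choose $K$ with $c_3K^{-\beta}=2\varepsilon$.

Let $H(\theta_1)$ be the output of a circuit approximating $f$, with the other coordinates fixed. It is defined for all real $\theta_1$. If $r+1\le K/3$, we can take an $r$-th difference with step $\pi/K$ along extrema of the cosine inside $[\pi/3,2\pi/3]$. This difference has modulus $2^{r+1}\varepsilon$ for $f$ and at most $2^r\varepsilon$ for $f-H$. Therefore
$$(\pi/K)^r\,\|H^{(r)}\|_\infty\ge2^r\varepsilon .\tag{6}$$

*Proof of part 2.* Define $\sigma>0$ by $e^{-\sigma^2/2}=(1-p)/(1-p/2)$. Comparing actions on Bloch vectors shows that an encoding gate followed by depolarizing noise equals the following mixture:

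- With probability $1-p/2$, apply the encoding rotation with angle $\theta_1+\xi$, where $\xi\sim N(0,\sigma^2)$.
- With probability $p/2$, apply the channel $(r_X,r_Y,r_Z)\mapsto(-r_X,0,0)$.

Let $n$ be the number of gates encoding $x_1$, which is positive by (6). Then $H(\theta)=\mathbb E\,G(\theta+\xi_1,\dots,\theta+\xi_n)$ for some function $G$ with $|G|\le1$.

The average of the $\xi_l$ is independent of their deviations from it. So $H$ is the convolution of a function bounded by one with a Gaussian of variance $\sigma^2/n$. Consequently
$$\|H^{(r)}\|_\infty\le\sqrt{r!}\,(\sqrt n/\sigma)^r\le(\sqrt{nr}/\sigma)^r .$$
Use (6) with $r=\lceil\log\frac1\varepsilon\rceil$, which is admissible for small $\varepsilon$. It gives
$$n\ge\frac{\sigma^2K^2}{\pi^2r}\ge\frac{c\,\varepsilon^{-2/\beta}}{\log(1/\varepsilon)}.$$
Together with part 1, this proves the bound on the size.

By (S6) and Pinsker's inequality, $|f_U|\le\sqrt{2W(1-p)^D}$. Approximating the constant function $\frac12$ therefore requires
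$$W\ge c\,(1-p)^{-D}.\tag{7}$$
The size is at most $WD\le CW\log(2W)$, and the bound on the width follows. ∎

*Proof of part 3.* Regard the noise as independently replacing each qubit by $I/2$ after each layer. Explore the circuit backward from the output, stopping at replaced qubits. Each location has at most two inputs, and each input survives with probability $1-p$.

The number $n$ of locations reached is therefore dominated by the total progeny of a branching process with offspring distribution $\mathrm{Bin}(2,1-p)$. For $p>\frac12$ this process is subcritical, so every moment of $n$ is bounded independently of the circuit.

Given the replacements, the output is a trigonometric polynomial in $\theta_1$ of degree at most $n$, bounded by one. Bernstein's inequality gives $\|H^{(r)}\|_\infty\le\mathbb E\,n^r\le C_r$. Taking $r=\lfloor\beta\rfloor+1$ in (6) gives $K^{r-\beta}\le C$, which is impossible for small $\varepsilon$. ∎

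**Remark (lattices).** Suppose that CNOT gates act only between neighbors of a $k$-dimensional lattice. The light cone then contains $O(D^{k+1})$ locations, so the proof of part 1 gives $D^{k+1}\ge c\,\varepsilon^{-d/\beta}/\log(1/\varepsilon)$. Under depolarizing noise, (7) then makes the width exponential in a power of $1/\varepsilon$.
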